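\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Loss}{\mathcal{L}_{\eps}}

\title{Critical step sizes of Wirtinger gradient descent\\ for low-dose Poisson phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In low-dose phase retrieval, the logarithm in the Poisson log-likelihood is commonly shifted by a parameter $\eps>0$. Wirtinger gradient descent for this loss is known to converge from every initial vector for constant step sizes of order $\eps$. We determine how far this guarantee can be improved. For any fixed measurement vectors and photon counts, we show that the step size at which convergence from every initial vector first fails is of exact order $\eps^{1/2}$, $\eps^{1/3}$ or $1$ as $\eps\to0$, with constants depending on the data. An algebraic criterion decides between the three cases. The order is $\eps^{1/2}$ as soon as two measurement vectors with nonzero counts are neither parallel nor orthogonal. If the measurement vectors may depend on $\eps$, the picture changes. The known step size rule can then be enlarged by any universal factor below two and by no factor above two, and for small $\eps$ a step size of order $\eps$ can fail on an open set of initial vectors.
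\end{abstract}

\section{Introduction}

A detector in a diffraction experiment counts particles and does not record the phase of the incoming wave. In a discrete model, an object $x\in\C^n$ is probed by measurement vectors $a_1,\dots,a_m\in\C^n$, and one observes counts
\[
y_i\sim\operatorname{Poisson}\bigl(|\ip{a_i}{x}|^2\bigr),\qquad i=1,\dots,m,
\]
where $\ip{a}{z}=a^*z$. Radiation-sensitive specimens tolerate only a low dose, so that the counts are small and many of them vanish. A natural way to reconstruct $x$ is then to minimize the negative log-likelihood. Its singularities are removed by a shift $\eps>0$, which leads to the loss
\[
\Loss(z)=\sum_{i=1}^m|\ip{a_i}{z}|^2-y_i\log\bigl(|\ip{a_i}{z}|^2+\eps\bigr).
\]
Wirtinger gradient descent with constant step size $\mu>0$ takes the form
\begin{equation}\label{eq:flow}
z_{k+1}=T(z_k),\qquad T(z)=z-\mu\sum_{i=1}^m\Bigl(1-\frac{y_i}{|\ip{a_i}{z}|^2+\eps}\Bigr)\ip{a_i}{z}\,a_i .
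\end{equation}

The analysis of such methods for phase retrieval goes back to Cand\`es, Li and Soltanolkotabi \cite{CLS}. For the Poisson loss, recovery guarantees were given in \cite{CC} for a truncated iteration, and in \cite{GGM} for shifts comparable to the true intensities. Both works assume Gaussian measurement vectors and a good initialization. Li, Lange and Fessler \cite{LLF} computed the maximal curvature of the summands of $\Loss$ and proposed adaptive step sizes.

Our starting point is a theorem of Diederichs, Filbir and R\"omer \cite[Theorem 5]{DFR}. Let $M$ be the matrix with rows $\sqrt{1+y_i/(8\eps)}\,a_i^*$. The theorem states that \eqref{eq:flow} converges to a stationary point, for arbitrary measurement vectors and every $z_0$, provided that
\begin{equation}\label{eq:rule}
\mu\le\|M\|^{-2}.
\end{equation}
To our knowledge, this is the best guarantee for \eqref{eq:flow} of this generality. Its authors infer that a safe step size has to scale like $\eps$. This is one of their reasons for turning to losses of amplitude type, which admit step sizes independent of the regularization, see also \cite{Xu}.

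Condition \eqref{eq:rule} is only sufficient, and we ask where convergence from every initial vector really ends. For fixed data $(a_i,y_i)_{i=1}^m$ and $\eps\to0$, we find the order of this threshold in all cases. It is $\sqrt\eps$ if two vectors with nonzero counts are neither parallel nor orthogonal, and $\eps^{1/3}$ or $1$ otherwise. For typical fixed data, \eqref{eq:rule} can therefore be improved by a factor of order $\eps^{-1/2}$ and by no more. The constants depend on the data. We show that this is unavoidable: as a rule for all data at once, \eqref{eq:rule} is sharp up to exactly a factor of two.

Cycles are an established means of disproving convergence of first-order methods \cite{GDT}. Closest in spirit to our examples are those for logistic regression in \cite{MOCD,MGOD}, where data sets are designed to produce a cycle. In our main result, the data are given. The non-convergent orbits repeatedly jump back onto repelling sets, in the manner of Marotto's snap-back repellers \cite{Mar}.

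The paper is organized as follows. Section~\ref{sec:tools} collects the properties of \eqref{eq:flow} that we need. In Section~\ref{sec:main}, we define the critical step size and state its classification. Convergence below the threshold is proved in Section~\ref{sec:conv}. Section~\ref{sec:non} contains the matching non-convergent orbits and the worst-case examples, and Section~\ref{sec:end} concludes with some open questions.

\section{Gradient descent for the regularized Poisson loss}\label{sec:tools}

Let $A\ne0$ be the matrix with rows $a_i^*$, let $y\in\mathbb N_0^m$, and put $H=A^*A$. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $P_E$ for the orthogonal projection onto a subspace $E$. A sequence generated by \eqref{eq:flow} is called an \emph{orbit}. The limit of a convergent orbit is a stationary point of $\Loss$.

The component of an orbit in $\ker A$ is constant. Restricting to $\operatorname{range}(A^*)$, we may therefore assume that $H$ is positive definite, with extreme eigenvalues $\lambda\le\Lambda=\|A\|^2$. Unless stated otherwise, constants depend only on $A$ and $y$, and $C$ may change from line to line. The phrase ``for large $k$'' allows a starting index that depends on the orbit, on $\mu$ and on $\eps$.

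We call $a_i$ \emph{active} if $a_i\neq0$ and $y_i\ge1$. Without active vectors the iteration is linear and converges for all $\mu<2/\Lambda$, so we assume that there is at least one. Put $Y=\sum_iy_i$, $\Gamma=\sum_iy_i\|a_i\|$ and
\begin{equation}\label{eq:G}
G_i(z)=\frac{y_i\ip{a_i}{z}}{|\ip{a_i}{z}|^2+\eps}\,a_i,\qquad\text{so that}\qquad
\|G_i(z)\|\le y_i\|a_i\|\min\Bigl\{\frac1{2\sqrt\eps},\frac1{|\ip{a_i}{z}|}\Bigr\}.
\end{equation}
In particular,
\begin{equation}\label{eq:step}
\|T(z)-z\|\le\mu\Lambda\|z\|+\frac{\Gamma\mu}{2\sqrt\eps}.
\end{equation}

Let $\mathcal E$ be the finite family of subspaces spanned by sets of active vectors, including $\{0\}$, and let $W$ be its largest member. Conditions such as $a_i\in E$ or $a_i\notin E$ always refer to active vectors. For $E\in\mathcal E$ we split
\[
T(z)=z-\mu\,b_E(z)+\mu\,G_E(z),\qquad G_E=\sum_{a_i\in E}G_i,\qquad b_E(z)=Hz-\sum_{a_i\notin E}G_i(z).
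\]
Note that $G_E(z)=G_E(P_Ez)\in E$, and that $\|G_E(z)\|\le Y/\|P_Ez\|$ if $E$ is a line. By equivalence of norms, there is $\gamma\ge1$ such that
\begin{equation}\label{eq:gamma}
\|P_Ez\|\le\gamma\max_{a_j\in E}|\ip{a_j}{z}|,\qquad
\|P_{E+\C a_i}z\|\le\gamma\bigl(\|P_Ez\|+|\ip{a_i}{z}|\bigr)
\end{equation}
for all $z$, all $E\in\mathcal E$ and all active $a_i$.

To pass from descent to convergence of the iterates, we use a result of Absil, Mahony and Andrews \cite[Theorem 3.2]{AMA}.

\begin{proposition}\label{prop:AMA}
Let $f:\R^d\to\R$ be real analytic, let $\sigma>0$, and let $(x_k)$ be a bounded sequence with
\[
f(x_k)-f(x_{k+1})\ge\sigma\|\nabla f(x_k)\|\,\|x_{k+1}-x_k\|
\]
for all $k$. If $f(x_{k+1})=f(x_k)$ implies $x_{k+1}=x_k$, then $(x_k)$ converges.
\end{proposition}

The next lemma is the standard descent argument, based on the curvature computation of \cite{LLF,DFR}.

\begin{lemma}\label{lem:descent}
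An orbit converges in each of the following cases.
\begin{itemize}
\item[(a)] $\mu<2\|M\|^{-2}$.
\item[(b)] There is $\delta>0$ with $\mu\Lambda(1+Y/\delta^2)<2$ such that, for large $k$ and each active $a_i$, the function $|\ip{a_i}{\cdot}|$ is at most $\sqrt\eps$ on the segment $[z_k,z_{k+1}]$ or at least $\delta$ on this segment.
\end{itemize}
\end{lemma}

\begin{proof}
With $t_i=|\ip{a_i}{z}|^2$, we have
\[
\frac{d^2}{ds^2}\Loss(z+sv)\Big|_{s=0}\le2\sum_{i=1}^m\Bigl(1+\frac{y_i(t_i-\eps)}{(t_i+\eps)^2}\Bigr)|\ip{a_i}{v}|^2 .
\]
On the segments in question, this is at most $2L\|v\|^2$, where $L=\|M\|^2$ in case (a) and $L=\Lambda(1+Y/\delta^2)$ in case (b). The real gradient of $\Loss$ at $z_k$ is $2(z_k-z_{k+1})/\mu$. Hence Taylor's formula gives
\[
\Loss(z_k)-\Loss(z_{k+1})\ge(2/\mu-L)\,\|z_{k+1}-z_k\|^2
\]
for large $k$. As $\Loss$ is coercive and real analytic, Proposition~\ref{prop:AMA} applies.
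\end{proof}

To verify condition (b), we use that the subspaces $E^\perp$ repel the iterates.

\begin{lemma}\label{lem:repel}
Let $\{0\}\ne E\in\mathcal E$, $D>0$ and $8\gamma^2D\eps\le\rho\le1/(4D)$. For an orbit, put $d_k=\|P_Ez_k\|$, and suppose that for large $k$
\begin{itemize}
\item[(i)] $d_k\le\rho$ implies $\|P_Eb_E(z_k)\|\le D$,
\item[(ii)] $d_k>\rho$ implies $d_{k+1}\ge\rho/2$.
\end{itemize}
Then $d_k\le4\gamma^2D\eps$ for large $k$, or $d_k\ge\rho/2$ for large $k$.
\end{lemma}

\begin{proof}
By \eqref{eq:gamma},
\[
\ip{P_Ez_k}{G_E(z_k)}=\sum_{a_i\in E}\frac{y_i|\ip{a_i}{z_k}|^2}{|\ip{a_i}{z_k}|^2+\eps}\ge\frac{d_k^2}{d_k^2+\gamma^2\eps}.
\]
If $k$ is large and $4\gamma^2D\eps\le d_k\le\rho$, we obtain
\[
d_{k+1}\ge\frac{\re\ip{P_Ez_k}{z_{k+1}}}{d_k}\ge d_k+\mu\Bigl(\frac1{d_k+\gamma^2\eps/d_k}-D\Bigr)\ge d_k+\mu D.
\]
So if the first alternative fails, then $d_k$ exceeds $\rho$ at some large index. By the same inequality and (ii), it never falls below $\rho/2$ afterwards.
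\end{proof}

We also need a bound on the iterates that does not rely on descent. It is obtained from a Lyapunov function which ignores the direction $a_i$ near the hyperplane $a_i^\perp$. Norms that are flat in this sense are familiar from the Skorokhod problem on polyhedra \cite{DI}.

\begin{lemma}\label{lem:ball}
There are $\mu_0,C_*>0$ such that, for all $\eps>0$ and $\mu\le\mu_0$, every orbit satisfies $\|z_k\|\le C_*(1+\mu/\sqrt\eps)$ for large $k$.
\end{lemma}

\begin{proof}
Let $\theta=\lambda/(8\Lambda)$, $\theta_j=\theta(4\gamma)^{j-n}$ for $0\le j\le n$, and $Q_E=I-P_E$. Define
\[
V(z)=\max_{E\in\mathcal E}\frac{\|Q_Ez\|^2}{1-\theta_{\dim E}^2},\qquad\text{so that}\qquad\|z\|^2\le V(z)\le2\|z\|^2 .
\]
We claim that a maximizer $E$ at a point $z\ne0$ satisfies, with $j=\dim E$,
\begin{equation}\label{eq:maximizer}
\|P_Ez\|\le\theta_j\|z\|,\qquad|\ip{a_i}{z}|\ge\theta_0\|z\|\quad\text{for }a_i\notin E.
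\end{equation}
The first inequality follows from $V(z)\ge\|z\|^2$. If the second failed, then \eqref{eq:gamma} would give $\|P_{E+\C a_i}z\|\le\theta_{j+1}\|z\|/2$. Since $\theta_j\le\theta_{j+1}/4$, this would lead to the contradiction
\[
V(z)\ge\frac{1-\theta_{j+1}^2/4}{1-\theta_{j+1}^2}\|z\|^2>\frac{\|z\|^2}{1-\theta_j^2}\ge V(z).
\]

Let $R_0=C_1(1+\mu/\sqrt\eps)$ and $z'=T(z)$. If $\mu_0$ is small and $C_1$ is large, then \eqref{eq:step} yields
\[
\|z'-z\|\le\frac{\theta_0}{4\max\{1,\|A\|\}}\max\{\|z\|,R_0\}.
\]
For $\|z\|<R_0$, it follows that $V(z')\le8R_0^2$. For $\|z\|\ge R_0$, let $E$ be a maximizer at $z'$. Applying \eqref{eq:maximizer} at $z'$, we get $\|P_Ez\|\le2\theta\|z\|$ and $|\ip{a_i}{z}|\ge\theta_0\|z\|/2$ for $a_i\notin E$. For large $C_1$, this implies
\[
\|b_E(z)-Hz\|\le\frac{2\Gamma}{\theta_0\|z\|}\le\frac\lambda4\|z\|,
\qquad
\re\ip{Q_Ez}{b_E(z)}\ge\Bigl(\lambda-2\theta\Lambda-\frac\lambda4\Bigr)\|z\|^2=\frac\lambda2\|z\|^2 .
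\]
Since $Q_EG_E=0$, we conclude for $\mu_0\le\lambda/(8\Lambda^2)$ that
\[
\|Q_Ez'\|^2\le\|Q_Ez\|^2-\mu\lambda\|z\|^2+4\mu^2\Lambda^2\|z\|^2\le(1-\mu\lambda/2)\|Q_Ez\|^2 .
\]
Altogether, $V(T(z))\le\max\{(1-\mu\lambda/2)V(z),\,8R_0^2\}$ for all $z$. The lemma follows with $C_*=3C_1$.
\end{proof}

The last lemma is the source of the non-convergent orbits for fixed data. A displacement of size at most $\sqrt\eps$ from $E^\perp$ can trigger any prescribed jump in $E$ up to a length of order $\mu/\sqrt\eps$.

\begin{lemma}\label{lem:jump}
There is $\beta>0$ such that for all $E\in\mathcal E$ and $\eps,\mu>0$ there is a continuous map
\[
\Psi_E:\{t\in E:\|t\|\le\beta\mu/\sqrt\eps\}\to\{v\in E:\|v\|\le\sqrt\eps\}\qquad\text{with}\qquad\mu\,G_E(\Psi_E(t))=t.
\]
\end{lemma}

\begin{proof}
The map $g(v)=\sqrt\eps\,G_E(\sqrt\eps\,v)$ does not depend on $\eps$, and $g(0)=0$. Its derivative at $0$ is $\sum_{a_i\in E}y_ia_ia_i^*$, which is invertible on $E$. With a local inverse of $g$ on $E$, put $\Psi_E(t)=\sqrt\eps\,g^{-1}(\sqrt\eps\,t/\mu)$.
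\end{proof}

\section{Step size selection as a threshold problem}\label{sec:main}

For given data $(A,y)$, we define the \emph{critical step size}
\[
\mu_*(\eps)=\inf\{\mu>0:\text{some orbit of \eqref{eq:flow} does not converge}\}.
\]
A guarantee of the type \eqref{eq:rule} holds with any bound smaller than $\mu_*(\eps)$ and with no larger bound. We distinguish three kinds of data.
\begin{itemize}
\item The data are \emph{oblique} if $\ip{a_i}{a_j}\ne0$ for two linearly independent active vectors.
\item They are \emph{coupled} if they are not oblique, but $\ip{a_i}{H^pa_j}\ne0$ for two linearly independent active vectors and some integer $p\ge1$.
\item Otherwise, they are \emph{decoupled}.
\end{itemize}

\begin{theorem}\label{thm:main}
For every nonzero $A\in\C^{m\times n}$ and every $y\in\mathbb N_0^m$, there are constants $c,C,\eps_0>0$, depending on $A$ and $y$, such that
\[
c\,\eps^{\alpha}\le\mu_*(\eps)\le C\,\eps^{\alpha}\quad\text{for }0<\eps\le\eps_0,\qquad
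\alpha=\begin{cases}1/2&\text{for oblique data,}\\1/3&\text{for coupled data,}\\0&\text{for decoupled data.}\end{cases}
\]
\end{theorem}

The lower bounds are proved in Theorem~\ref{thm:conv}. The upper bounds for oblique and coupled data are Theorems~\ref{thm:oblique} and~\ref{thm:coupled}. For decoupled data, we use that $\mu_*(\eps)\le2/\Lambda$ always holds. Indeed, for $\mu>2/\Lambda$, the component $\zeta_k$ of an orbit along a top eigenvector of $H$ satisfies $|\zeta_{k+1}|\ge(\mu\Lambda-1)|\zeta_k|-\Gamma\mu/(2\sqrt\eps)$, so it diverges if $|\zeta_0|$ is large.

\begin{remark}
If $n\ge2$ and the $a_i$ are independent complex Gaussian vectors, then almost surely the data are oblique whenever two counts are nonzero. All three cases occur for the matrix with rows $(1,0)$, $(0,1)$, $(1,1)$. The counts $(1,0,1)$, $(1,1,0)$ and $(1,0,0)$ give $\alpha=1/2$, $1/3$ and $0$, respectively, whereas $\|M\|^{-2}$ is of order $\eps$ for all of them.
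\end{remark}

The exponents have the following informal explanation. A hyperplane $a_i^\perp$ can throw an iterate a distance of order $\mu/\sqrt\eps$ in the direction $a_i$. For oblique data, such a jump reaches another hyperplane once $\mu/\sqrt\eps$ is large. For coupled data, the jump is parallel to the other hyperplanes, and the iterate must be carried there by the term $-\mu Hz$. To cross the repelling layer, which has width $\sqrt\mu$, its steps must be longer than $\sqrt\mu$. This requires $\|z\|\gtrsim\mu^{-1/2}$, and a jump supplies such a norm when $\mu\gtrsim\eps^{1/3}$.

\section{Convergence analysis beyond the curvature bound}\label{sec:conv}

For the step sizes in this section, the global curvature bound no longer gives descent. We show that every orbit eventually avoids the regions where the curvature is large and positive.

\begin{theorem}\label{thm:conv}
There are $c,\eps_0>0$, depending on $A$ and $y$, such that for $\eps\le\eps_0$ every orbit converges to a stationary point of $\Loss$ in each of the following cases.
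\begin{itemize}
\item[(a)] $\mu\le c\sqrt\eps$.
\item[(b)] The data are not oblique and $\mu\le c\,\eps^{1/3}$.
\item[(c)] The data are decoupled and $\mu\le c$.
\end{itemize}
\end{theorem}

\begin{proof}
Throughout, $c\le\min\{1,\mu_0,1/(2\Lambda)\}$ and $\eps_0\le1$.

\medskip\noindent(a) By Lemma~\ref{lem:ball}, $\|z_k\|\le R:=2C_*$ for large $k$. Put $\rho_{n+1}=1$ and, for $j=n,\dots,0$,
\[
\delta_j=\frac{\rho_{j+1}}{4\gamma},\qquad D_j=\Lambda R+\frac\Gamma{\delta_j},\qquad\rho_j=\min\Bigl\{\delta_j,\frac1{4D_j}\Bigr\}.
\]
These numbers do not depend on $c$, and $\rho_0\le\rho_j\le\delta_j$. By \eqref{eq:step}, we can choose $c$ so small that
\begin{equation}\label{eq:small}
\max\{1,\|A\|\}\,\|z_{k+1}-z_k\|\le\rho_0/2\qquad\text{for large }k.
\end{equation}

Let $j\ge0$ be the smallest index such that every $E'\in\mathcal E$ of dimension $j+1$ satisfies $\|P_{E'}z_k\|\ge\rho_{j+1}/2$ for large $k$. This index exists, because the condition is empty for $j=n$. If $E\in\mathcal E$ has dimension $j$, $k$ is large and $\|P_Ez_k\|\le\rho_j$, then \eqref{eq:gamma} gives
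\begin{equation}\label{eq:far}
|\ip{a_i}{z_k}|\ge\frac{\rho_{j+1}}{2\gamma}-\rho_j\ge\delta_j\qquad\text{for }a_i\notin E,
\end{equation}
and hence $\|b_E(z_k)\|\le D_j$.

Suppose that $j\ge1$. By \eqref{eq:small} and the last bound, Lemma~\ref{lem:repel} applies to every $E$ of dimension $j$ with $D=D_j$ and $\rho=\rho_j$, provided $\eps_0$ is small. By minimality of $j$, its second alternative fails for some $E$. For this $E$,
\[
\|P_Ez_k\|\le4\gamma^2D_j\eps\le\rho_j\qquad\text{for large }k.
\]
If $j=0$, the same holds with $E=\{0\}$.

For small $\eps_0$ and large $k$, we thus have $|\ip{a_i}{\cdot}|\le\sqrt\eps$ on $[z_k,z_{k+1}]$ for all $a_i\in E$. For $a_i\notin E$, \eqref{eq:small} and \eqref{eq:far} give $|\ip{a_i}{\cdot}|\ge\rho_0/2$ on this segment. Lemma~\ref{lem:descent}(b) applies with $\delta=\rho_0/2$ if $c$ is small.

\medskip\noindent(b) Let $D=\Lambda C_*(1+\mu/\sqrt\eps)$ and $\rho=1/(4D)$. Then
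\[
\mu D^2\le C(\mu+\mu^3/\eps),\qquad\eps D^2\le C(\eps+\mu^2),
\]
so both quantities are as small as we wish if $c$ and $\eps_0$ are small.

Let $E\in\mathcal E$ be a line. The active vectors outside $E$ are orthogonal to $E$. Hence $\|P_Eb_E(z_k)\|=\|P_EHz_k\|\le D$ for large $k$ by Lemma~\ref{lem:ball}. If moreover $\|P_Ez_k\|\ge\rho/2$, then
\[
\|P_E(z_{k+1}-z_k)\|\le\mu D(1+8Y)\le\rho/4.
\]
Therefore Lemma~\ref{lem:repel} applies. Let $a_i\in E$ and let $k$ be large. In the first alternative, $|\ip{a_i}{\cdot}|\le4\gamma^2\|A\|D\eps\le\sqrt\eps$ on $[z_k,z_{k+1}]$. In the second, $|\ip{a_i}{\cdot}|\ge\|a_i\|\rho/4$ there. As $\mu$ and $\mu D^2$ are small, Lemma~\ref{lem:descent}(b) applies with $\delta$ a constant multiple of $1/D$.

\medskip\noindent(c) Fix a line $E=\C u\in\mathcal E$ with $\|u\|=1$. The space spanned by the vectors $H^pu$, $p\ge0$, is invariant under $H$ and orthogonal to all active vectors outside $E$. Let $w_k$ be the projection of $z_k$ onto this space. Put $\zeta_k=\ip{u}{z_k}$, $B=I-\mu H$ and $q=1-\mu\lambda$. Then $\frac12I\preceq B\preceq qI$ and
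\begin{equation}\label{eq:w}
w_{k+1}=Bw_k+t_ku,\qquad|t_k|\le\mu Y/|\zeta_k|.
\end{equation}
We first show that there is a constant $R$ with
\begin{equation}\label{eq:return}
\|w_k\|\le R\qquad\text{for all large $k$ with }|\zeta_k|\le1.
\end{equation}

For $N\ge0$, let $h_N=B^Nu/\ip{u}{B^Nu}$. Let $\lambda'$ be the smallest eigenvalue of $H$ whose eigenspace is not orthogonal to $u$, and let $\phi$ be the projection of $u$ onto this eigenspace. Then $\|B^Nu\|\le(1-\mu\lambda')^N$ and $\ip{u}{B^Nu}\ge\|\phi\|^2(1-\mu\lambda')^N$, so $\|h_N\|\le C$. Together with $\|B^N-I\|\le N\mu\Lambda$, this gives
\[
\|h_N-u\|\le C\min\{1,N\mu\}\le C(1-q^N).
\]

Let $k<l$ be consecutive indices at which $|\zeta|\le1$, and let $N=l-k-1$. By \eqref{eq:w},
\[
w_l=B^N(Bw_k+t_ku)+f,\qquad\|f\|\le(Y/\lambda)(1-q^N).
\]
We eliminate the possibly large number $t_k$ by applying $\Pi=I-h_Nu^*$. The matrix
\[
S=\Pi B^N=B^N-\frac{B^Nuu^*B^N}{\ip{u}{B^Nu}}
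\]
satisfies $Su=0$, and $0\preceq S\preceq B^N$ by the Cauchy--Schwarz inequality. With $x_k=w_k-\zeta_ku$, we obtain
\[
x_l+\zeta_l(u-h_N)=\Pi w_l=SBx_k-\mu\zeta_kSHu+\Pi f.
\]
Since $\mu\lambda\le1-q^{l-k}$, it follows that $\|x_l\|\le q^{l-k}\|x_k\|+C_2(1-q^{l-k})$ with a constant $C_2$. Equivalently, $\|x_l\|-C_2\le q^{l-k}(\|x_k\|-C_2)$. This proves \eqref{eq:return} with $R=C_2+2$. If there are only finitely many indices with $|\zeta_k|\le1$, there is nothing to prove.

Now let $D=1+\Lambda R$ and $\rho=1/(4D)$. Since $\|P_Eb_E(z_k)\|\le\Lambda\|w_k\|$, condition (i) of Lemma~\ref{lem:repel} holds. If $k$ is large, $|\zeta_k|>\rho$ and $|\zeta_{k+1}|\le1$, then \eqref{eq:w} and \eqref{eq:return} give $\|w_k\|\le2(R+\mu Y/\rho)$, and thus $|\zeta_{k+1}-\zeta_k|\le C\mu$. So (ii) holds for small $c$.

In the second alternative of the lemma, \eqref{eq:w} yields $\limsup\|w_k\|\le2Y/(\lambda\rho)$. Therefore $|\zeta_{k+1}-\zeta_k|\le C\mu\le\rho/4$ for large $k$. We conclude as in (b), now with a constant $D$.
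\end{proof}

\section{Non-convergent orbits}\label{sec:non}

For fixed data, we prescribe the times at which the iterates lie close to certain subspaces $E^\perp$. We then compute the jumps that this requires and realize them by Lemma~\ref{lem:jump}. The argument is closed by the fixed point theorem of Brouwer and Tychonoff \cite{Ty}: every continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

\subsection{Oblique data}

\begin{theorem}\label{thm:oblique}
Let the data be oblique. There are $C,\mu_1>0$ and disjoint compact sets $\Omega_1,\Omega_2\subset\C^n$, all depending only on $A$ and $y$, with the following property. Let $C\sqrt\eps\le\mu\le\mu_1$, and let $(\sigma_k)_{k\ge0}$ be any sequence in $\{1,2\}$ whose changes are at least $C/\mu$ indices apart. Then there is an orbit with
\[
\operatorname{dist}(z_k,\Omega_{\sigma_k})\le\sqrt\eps\qquad\text{for all }k\ge0.
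\]
If $(\sigma_k)$ changes infinitely often, this orbit does not converge, not even up to global phase factors.
\end{theorem}

\begin{proof}
Choose a basis of $W$ that consists of active vectors and contains a non-orthogonal pair. Its Gram matrix is not diagonal. Hence neither is the inverse matrix, which is the Gram matrix of the dual basis. So there are two normalized dual basis vectors $u_1,u_2$ with $1<\kappa:=1/|\ip{u_1}{u_2}|<\infty$. For $s\in\{1,2\}$, put
\[
E_s=W\cap u_s^\perp\in\mathcal E,\qquad F_s=E_s^\perp=\C u_s\oplus W^\perp .
\]
The projection onto $F_{s'}$ along $E_s$ is
\[
\Pi_{s',s}\,z=\frac{\ip{u_s}{z}}{\ip{u_s}{u_{s'}}}\,u_{s'}+P_{W^\perp}z .
\]
It has norm at most $\kappa$, and $\Pi_{s,s}=P_{F_s}$. Let
\[
R_1=\sqrt{(Y+1)/\lambda},\qquad R=3\kappa R_1,\qquad\delta=\min\Bigl\{R_1,\frac1{2\Lambda R+2}\Bigr\},
\]
and define $\Omega_s=\{p\in F_s:\|p\|\le R,\ |\ip{u_s}{p}|\ge\delta\}$. These sets are invariant under global phase factors, and they are disjoint because $F_1\cap F_2=W^\perp$. We take $C\ge1$, so that $\sqrt\eps\le\mu\le\mu_1$. For small $\mu_1$, the last assertion of the theorem then follows from the distance bound.

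Let $\mathcal K$ be the set of sequences $v=(v_k)$ with $v_k\in E_{\sigma_k}$ and $\|v_k\|\le\sqrt\eps$. It is convex and compact in the product topology. For $v\in\mathcal K$, put $p_0=R_1u_{\sigma_0}$ and recursively
\[
z_k=p_k+v_k,\qquad\hat z_k=z_k-\mu\,b_{E_{\sigma_k}}(z_k)-v_{k+1},\qquad p_{k+1}=\Pi_{\sigma_{k+1},\sigma_k}\hat z_k .
\]
Then $t_k:=p_{k+1}-\hat z_k$ lies in $E_{\sigma_k}$, and
\begin{equation}\label{eq:pseudo}
z_{k+1}=z_k-\mu\,b_{E_{\sigma_k}}(z_k)+t_k .
\end{equation}

We show by induction that $p_k\in\Omega_{\sigma_k}$. Suppose that this holds up to the index $k$, and write $s=\sigma_k$ and $\zeta_k=\ip{u_{\sigma_k}}{p_k}$. For $a_i\notin E_s$, the number $\ip{a_i}{p_k}=\zeta_k\ip{a_i}{u_s}$ is bounded away from zero, and $P_{F_s}a_i=\ip{u_s}{a_i}u_s$. Consequently $\|b_{E_s}(z_k)\|=O(1)$ and
\[
P_{F_s}b_{E_s}(z_k)=P_{F_s}Hp_k-\frac{Y_s}{\overline{\zeta_k}}\,u_s+O(\sqrt\eps),\qquad Y_s=\sum_{a_i\notin E_s}y_i\in[1,Y].
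\]

If $\sigma_{k+1}=s$, then $p_{k+1}=p_k-\mu P_{F_s}b_{E_s}(z_k)$. For small $\mu_1$, this gives
\begin{align}
\|p_{k+1}\|^2-R_1^2&\le(1-2\mu\lambda)\bigl(\|p_k\|^2-R_1^2\bigr),\label{eq:dwell}\\
|\zeta_{k+1}|&\ge|\zeta_k|+\mu\bigl(1/|\zeta_k|-\Lambda R-1\bigr).\notag
\end{align}
The last expression is at least $\delta$, as one sees by distinguishing $|\zeta_k|\le2\delta$ from $|\zeta_k|>2\delta$. Thus $p_{k+1}\in\Omega_s$.

If $\sigma_{k+1}\ne s$, then \eqref{eq:dwell} has been in force since the start or for at least $C/\mu-1$ steps. For large $C$, this implies $\|p_k\|\le2R_1$. As $\hat z_k=p_k+O(\mu)$, we get
\[
\|p_{k+1}\|\le2\kappa R_1+O(\mu)\le R,\qquad|\zeta_{k+1}|\ge\kappa\delta-O(\mu)\ge\delta .
\]
This completes the induction.

In particular, $\|t_k\|\le2R+1\le\beta\mu/\sqrt\eps$ if $C\ge(2R+1)/\beta$. Hence $v\mapsto(\Psi_{E_{\sigma_k}}(t_k))_{k\ge0}$ maps $\mathcal K$ into itself. This map is continuous, since each $t_k$ depends continuously on $v_0,\dots,v_{k+1}$. At a fixed point, we have $t_k=\mu G_{E_{\sigma_k}}(v_k)=\mu G_{E_{\sigma_k}}(z_k)$, and \eqref{eq:pseudo} says that $(z_k)$ is an orbit.
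\end{proof}

\subsection{Coupled data}

\begin{theorem}\label{thm:coupled}
Let the data be coupled. There are $C,\eps_0>0$, depending on $A$ and $y$, such that for every $\eps\le\eps_0$ some step size $\mu\le C\eps^{1/3}$ admits a bounded orbit that does not converge, not even up to global phase factors.
\end{theorem}

The lines in $\mathcal E$ are now spanned by orthonormal vectors $u_1,\dots,u_r$, and we write $z^{(l)}=\ip{u_l}{z}$. Let $p\ge1$ be minimal with $\ip{u_j}{H^pu_i}\ne0$ for some $i\ne j$, say for $(i,j)=(1,2)$. Put
\[
X_1=\C u_1\oplus W^\perp,\qquad X_2=\C u_2\oplus W^\perp,\qquad X_0=X_1+X_2,
\]
and let $H_l=P_{X_l}H|_{X_l}$. By minimality of $p$, we have $H^su_1\in X_1$ for $s<p$. Therefore
\[
\chi(t):=\ip{u_2}{e^{-tH_0}u_1}=c_0t^p+O(t^{p+1}),\qquad c_0\ne0.
\]

We first describe a limiting path $\xi$ in continuous time. It depends on durations $\tau,S_1,S_2$, on a factor $\nu$ with $\chi(\nu\tau)\ne0$, and on a starting point $x\in X_2$. It has four stages.
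\begin{enumerate}
\item The path jumps from $x$ to $x+tu_1$ and follows $\dot\xi=-H_0\xi$ for the time $\nu\tau$. The number $t\in\C$ is chosen such that $\xi^{(2)}=0$ at the end.
\item It follows $\dot\xi=-H_1\xi$ in $X_1$ for the time $\nu S_1$.
\end{enumerate}
Stages 3 and 4 are the same with the indices $1$ and $2$ exchanged. We denote the end point by $x'\in X_2$.

\begin{lemma}\label{lem:path}
There are $\tau,S_1,S_2>0$, an interval $J=[\nu_-,\nu_+]\subset[\frac12,2]$ on which $\chi(\nu\tau)\ne0$, and a vector $\psi\in X_2$ with $\psi^{(2)}=1$, such that the following holds for all $\nu\in J$ and all $x$ in $\mathcal B=\{x\in X_2:x^{(2)}=1,\ \|x-\psi\|\le1\}$.
\begin{itemize}
\item[(a)] The number $\vartheta=\ip{u_2}{x'}$ is nonzero and $\|x'/\vartheta-\psi\|\le\frac12$. Moreover, $|\vartheta|>1$ for $\nu=\nu_-$, and $|\vartheta|<1$ for $\nu=\nu_+$.
\item[(b)] After the jump, $\xi^{(1)}$ has no zero in stages 1 and 2. The only zero of $\xi^{(2)}$ in stage 1 is at the end, and it is simple. The same holds in stages 3 and 4 with the indices exchanged.
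\end{itemize}
\end{lemma}

\begin{proof}
For $l=1,2$, let $\lambda_l$ be the smallest eigenvalue of $H_l$ whose eigenspace is not orthogonal to $u_l$. Let $\phi_l$ be the projection of $u_l$ onto this eigenspace, and put $\psi_l=\phi_l/\|\phi_l\|^2$. The function $g_l(s)=\ip{u_l}{e^{-sH_l}u_l}$ satisfies
\begin{equation}\label{eq:gl}
\|\phi_l\|^2e^{-\lambda_ls}\le g_l(s)\le\|e^{-sH_l}u_l\|\le e^{-\lambda_ls}.
\end{equation}
As $s\to\infty$, we have $g_l(s)\sim\|\phi_l\|^2e^{-\lambda_ls}$ and $e^{-sH_l}u_l/g_l(s)\to\psi_l$.

For small $\tau$, define $S_l$ by $g_l(S_l)=|\chi(\tau)|$, and let $J$ consist of the numbers $\nu=1+\omega/\log(1/\tau)$ with $-1\le\omega\le1$. Since $\lambda_lS_l=p\log(1/\tau)+O(1)$, we have
\begin{equation}\label{eq:gain}
\frac{g_l(\nu\tau+\nu S_l)}{|\chi(\nu\tau)|}\to e^{-p\omega}\qquad\text{as }\tau\to0.
\end{equation}
All limits in this proof are uniform in $\omega$, and in $x$ on compact subsets of $\{x\in X_2:x^{(2)}\ne0\}$.

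In stage 1, $t=-(x^{(2)}+o(1))/\chi(\nu\tau)$. Hence $|t|\to\infty$ and $\xi^{(1)}=t(1+o(1))$. The function
\[
s\mapsto\xi^{(2)}(s\nu\tau)=\ip{u_2}{e^{-s\nu\tau H_0}x}+t\chi(s\nu\tau)
\]
vanishes at $s=1$ and converges in $C^1[0,1]$ to $x^{(2)}(1-s^p)$. For small $\tau$, this zero is therefore simple and the only one.

The projection of $\xi$ onto $X_1$ solves $\dot w=-H_1w-\xi^{(2)}P_{X_1}Hu_2$ in stage 1, and $\xi^{(2)}$ is bounded. So $\xi(\nu\tau)=te^{-\nu\tau H_1}u_1+h$ with $h\in X_1$ and $\|h\|=O(1)$. In stage 2, we thus have
\[
\xi(s)=te^{-sH_1}u_1+e^{-(s-\nu\tau)H_1}h.
\]
By \eqref{eq:gl}, $\xi^{(1)}(s)=g_1(s)(t+O(1))\ne0$. By \eqref{eq:gain}, the end point of stage 2 converges to $-(|c_0|/c_0)\,e^{-p\omega}x^{(2)}\psi_1$.

The same argument applies to stages 3 and 4, with $\overline\chi$ in place of $\chi$. As $\psi_l^{(l)}=1$, we obtain $x'\to e^{-2p\omega}x^{(2)}\psi_2$. The lemma follows with $\psi=\psi_2$ and a sufficiently small $\tau$.
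\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupled}]
Fix the objects of Lemma~\ref{lem:path}. Two constants $C_0$ and $K$ will be chosen below, and $o(1)$ refers to $\eps\to0$ with these constants fixed. Put
\[
\bar\mu=K\eps^{1/3},\qquad R=\eps^{-1/6},\qquad\mu=\nu\bar\mu\quad(\nu\in J),
\]
so that $\bar\mu R^2=K$ and $\bar\mu/\sqrt\eps=KR$. Let $0=k_0<k_1<k_2<k_3<k_4=L$ be the integers with successive differences $\lfloor\tau/\bar\mu\rfloor$, $\lfloor S_1/\bar\mu\rfloor$, $\lfloor\tau/\bar\mu\rfloor$, $\lfloor S_2/\bar\mu\rfloor$.

We call a pair $(k,l)$ with $0\le k\le L$ and $1\le l\le r$ \emph{pinned} in the following cases:
\[
l\ge3;\qquad l=2\text{ and }k_1\le k\le k_2;\qquad l=1\text{ and }k\in\{0\}\cup[k_3,L].
\]
The other pairs with $k<L$ are called \emph{free}. Let $d_{k,2}=\bar\mu(k_1-k)$ for $0<k<k_1$, let $d_{k,1}=\bar\mu(k_3-k)$ for $k_2<k<k_3$, and let $d_{k,l}=1$ for all other free pairs. Let $\mathcal K$ be the compact convex set of tuples $(x,\nu,v,f)$ with $x\in\mathcal B$, $\nu\in J$, and complex numbers
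\[
|v_{k,l}|\le\sqrt\eps\quad\text{for pinned pairs},\qquad|f_{k,l}|\le\frac{C_0\bar\mu}{R\,d_{k,l}}\quad\text{for free pairs}.
\]

\medskip\noindent\emph{Step 1: a linear recursion.} Given a point of $\mathcal K$, consider
\begin{equation}\label{eq:linear}
z_0=Rx+\sum_{l\ne2}v_{0,l}u_l,\qquad z_{k+1}=(I-\mu H)z_k+\sum_{l=1}^rf_{k,l}u_l\qquad(0\le k<L).
\end{equation}
The numbers $f_{k,l}$ for pinned pairs are unknowns, to be chosen such that $z_k^{(l)}=v_{k,l}$ for all pinned pairs. If $(k,l)$ and $(k+1,l)$ are both pinned, then $f_{k,l}$ is determined by the value of $z_{k+1}^{(l)}$. There remain the two jumps $f_{0,1}$ and $f_{k_2,2}$, which are determined in turn by the values of $z_{k_1}^{(2)}$ and $z_{k_3}^{(1)}$. Indeed, their coefficients in these two equations are
\[
\ip{u_2}{(I-\mu H_0)^{k_1-1}u_1}=\chi(\nu\tau)+o(1)\ne0
\]
and its complex conjugate. So there is a unique solution, and it depends continuously on the point of $\mathcal K$.

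In the four stages, the projection of $z_k/R$ onto $X_0,X_1,X_0,X_2$, respectively, follows the Euler scheme for $\xi$. Apart from the two jumps, the perturbations have total size $O(R^{-2}\log(1/\eps)+\sqrt\eps)=o(1)$. Hence the two jumps, divided by $R$, converge to those of $\xi$, and
\begin{equation}\label{eq:euler}
z_k/R=\xi_k+o(1)\qquad\text{uniformly in $k$ and on }\mathcal K.
\end{equation}
Here $\xi_0=x$, and for $k_{j-1}<k\le k_j$, $\xi_k$ is the value of $\xi$ at the time $(k-k_{j-1})\mu$ after the start of stage $j$. In particular, for small $\eps$ we have $|f_{k,l}|\le\|z_k\|+\|z_{k+1}\|\le C_3R$, where $C_3$ does not depend on $C_0$ or $K$.

\medskip\noindent\emph{Step 2: the free coordinates are not too small.} We claim that there is $c_1>0$, independent of $C_0$ and $K$, such that
\begin{equation}\label{eq:free}
|z_k^{(l)}|\ge c_1R\,d_{k,l}\qquad\text{for all free pairs},
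\end{equation}
provided that $K\ge C_0/c_1$ and $\eps$ is small. For the pairs with $d_{k,l}$ defined to be $1$, this follows from \eqref{eq:euler}, Lemma~\ref{lem:path}(b) and compactness. For $l=2$ and $0<k<k_1$, we sum \eqref{eq:linear} up to the index $k_1$ and get
\[
z_k^{(2)}=v_{k_1,2}+\sum_{j=k}^{k_1-1}\bigl(\mu\ip{u_2}{Hz_j}-f_{j,2}\bigr).
\]
Here $|v_{k_1,2}|=o(\bar\mu R)$ and $|f_{j,2}|\le C_0/R=(C_0/K)\bar\mu R$. By \eqref{eq:euler}, $\ip{u_2}{Hz_j}=-R(\dot\xi^{(2)}(j\mu)+o(1))$. It follows that
\[
\frac{|z_k^{(2)}|}{R\,d_{k,2}}\ge\nu\,\Bigl|\frac{\xi^{(2)}(k_1\mu)-\xi^{(2)}(k\mu)}{k_1\mu-k\mu}\Bigr|-\frac{C_0}K-o(1).
\]
The divided difference of $\xi^{(2)}$ is continuous in both nodes and in $(x,\nu)$. By Lemma~\ref{lem:path}(b), it does not vanish when one node is $\nu\tau$. Since $k_1\mu\to\nu\tau$, the first term on the right is at least $3c_1$ for a suitable $c_1>0$. The pairs with $l=1$ and $k_2<k<k_3$ are treated in the same way. This proves \eqref{eq:free}.

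We now fix $C_0=2Y/c_1$ and $K=\max\{C_0/c_1,\,2C_3/\beta\}$.

\medskip\noindent\emph{Step 3: the fixed point.} Let $\vartheta=z_L^{(2)}/R$. We define a map $(x,\nu,v,f)\mapsto(\tilde x,\tilde\nu,\tilde v,\tilde f)$ by
\begin{align*}
\tilde x&=P_{X_2}z_L/(R\vartheta),\\
\tilde\nu&=\text{the point of $J$ nearest to }\nu+|\vartheta|-1,\\
\tilde f_{k,l}u_l&=\mu\,G_{\C u_l}(z_k)&&\text{for free pairs},\\
\tilde v_{k,l}u_l&=\Psi_{\C u_l}(f_{k,l}u_l)&&\text{for pinned pairs with }k<L,\\
\tilde v_{L,l}&=(\vartheta/|\vartheta|)\,v_{0,l}&&\text{for }l\ne2.
\end{align*}
For small $\eps$, we have $\tilde x\in\mathcal B$ by \eqref{eq:euler} and Lemma~\ref{lem:path}(a). By \eqref{eq:free}, $|\tilde f_{k,l}|\le\mu Y/|z_k^{(l)}|\le C_0\bar\mu/(Rd_{k,l})$. Finally, $\tilde v$ is well defined because $C_3R\le\beta\mu/\sqrt\eps$. So we have a continuous self-map of $\mathcal K$, and it has a fixed point.

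At this fixed point, \eqref{eq:linear} coincides with \eqref{eq:flow}. If $|\vartheta|>1$, then $\tilde\nu=\nu$ forces $\nu=\nu_+$, which contradicts \eqref{eq:euler} and Lemma~\ref{lem:path}(a). Likewise, $|\vartheta|<1$ is impossible. Hence $z_L=\vartheta z_0$ with $|\vartheta|=1$. Since $T$ commutes with global phase factors, $z_{k+L}=\vartheta z_k$ for all $k$. The sequence $|z_k^{(2)}|$ is therefore periodic, with $|z_0^{(2)}|=R$ and $|z_{k_1}^{(2)}|\le\sqrt\eps$. The step size satisfies $\mu\le2K\eps^{1/3}$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Step size rules for all measurement systems}

The constants in Theorem~\ref{thm:conv} depend on the angles between the active vectors. We now let these angles shrink with $\eps$. The first example shows that the constant $2$ in Lemma~\ref{lem:descent}(a) is optimal even when $\|M\|^2$ is of order $1/\eps$.

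\begin{proposition}\label{prop:two}
For every $0<\eps<\frac14$ and $\eta>0$, there are $A\in\R^{3\times2}$ and $\mu<(2+\eta)\|M\|^{-2}$ such that, for $y=(1,1,0)$, we have $\|M\|^2=2+1/(4\eps)$ and \eqref{eq:flow} has an orbit of period two.
\end{proposition}

\begin{proof}
Let $g(w)=w-w/(w^2+\eps)$ and $\theta=\sqrt{3\eps}$, so that $g'(\theta)=1+1/(8\eps)$. For small $u>0$, put
\[
h=-\theta\bigl(g(\theta+u)+g(\theta-u)\bigr),\qquad\mu=\frac{2u}{g(\theta+u)-g(\theta-u)}.
\]
As $u\to0$, we have $h\to\frac32-6\eps>0$ and $\mu\to1/g'(\theta)$. Let $A$ have the rows $(1,\theta)$, $(-1,\theta)$ and $(0,\sqrt h)$. Then $T(\pm u,1)=(\mp u,1)$. The matrix $M^*M$ is diagonal, with entries $2g'(\theta)>3$ and $2\theta^2g'(\theta)+h\to\frac94$. Hence $\|M\|^2=2g'(\theta)$ for small $u$, and $\mu\|M\|^2\to2$.
\end{proof}

One might hope to get past the order $\eps$ by discarding a null set of initial vectors. The second example rules this out, with four photons and a well-conditioned matrix.

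\begin{theorem}\label{thm:open}
There is an absolute constant $c>0$ with the following property. For all $0<\mu\le c$ and $0<\eps\le c\mu$, there is $A\in\C^{5\times2}$ with $3I\preceq A^*A\preceq5I$ such that, for $y=(1,1,1,1,0)$, all orbits starting in some nonempty open subset of $\C^2$ fail to converge.
\end{theorem}

\begin{proof}
Let $\zeta_1,\dots,\zeta_4$ be the roots of
\[
q(\xi)=56\xi^4-12\xi^3-66\xi^2+7\xi+51.
\]
The triple $(q,q',q'')$ equals $(40,-40,0)$ at $\frac12$ and $(36,36,72)$ at $-\frac12$. So $\varphi=q'/q$ satisfies
\begin{equation}\label{eq:jets}
\varphi(\pm\tfrac12)=\mp1,\qquad\varphi'(\pm\tfrac12)=\mp1.
\end{equation}
Let $A$ have the rows $(1,-\sqrt\mu\,\zeta_i)$, $i=1,\dots,4$, and $(0,3/\sqrt2)$. Then $A^*A\to\operatorname{diag}(4,\frac92)$ as $\mu\to0$. With $z=(\sqrt\mu\,\xi,s)$ and $\eta=\eps/\mu$, one step of \eqref{eq:flow} reads
\[
\xi_+=\xi+\sum_{i=1}^4g_i,\qquad s_+=s-\mu\Bigl(\sum_{i=1}^4\overline{\zeta_i}\,g_i+\frac92s\Bigr),\qquad
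g_i=(\xi-\zeta_is)\Bigl(\frac1{|\xi-\zeta_is|^2+\eta}-\mu\Bigr).
\]

For $s>0$, we apply two steps and multiply by the phase factor that makes the second coordinate positive again. This defines a map $\Phi(\xi,s)=(\Xi,\,s+\mu\Sigma)$ near $(\frac12,1)$ in $\C\times\R$. The functions $\Xi$ and $\Sigma$ are real analytic in $(\xi,s,\mu,\eta)$ near $(\frac12,1,0,0)$.

First let $\mu=\eta=0$. Then
\[
\xi_+=f_s(\xi):=\xi+\overline{\varphi(\xi/s)}/s,\qquad\Xi=f_s(f_s(\xi)),\qquad-s\sum_i\overline{\zeta_i}\,g_i=4-\overline\xi(\xi_+-\xi).
\]
By \eqref{eq:jets}, $f_1$ exchanges $\frac12$ and $-\frac12$, and its derivatives at these points are $v\mapsto v-\overline v$ and $v\mapsto v+\overline v$. Their composition vanishes, so $D_\xi\Xi=0$ at $(\frac12,1)$. The equation $\Xi=\xi$ therefore defines a curve $\xi(s)$ near $s=1$, which is real by uniqueness. Along this curve,
\[
\Sigma=\frac{8+(\xi-\xi_+)^2}{s}-9s.
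\]
At $s=1$, we have $\partial_sf_s(\frac12)=\frac32$ and $\partial_sf_s(-\frac12)=-\frac12$. This gives $d\xi_+/ds=\frac32$ and $d\xi/ds=2\cdot\frac32-\frac12=\frac52$. Thus $\Sigma=0$ at $s=1$, and its derivative along the curve is $-9+2-9=-16$. By the Schur complement formula, the real Jacobian determinant of $(\Xi-\xi,\Sigma)$ at $(\frac12,1)$ equals $-16$.

By the implicit function theorem, $\Phi$ has a fixed point near $(\frac12,1)$ for all small $\mu$ and $\eta$. As $(\mu,\eta)\to0$, the eigenvalues of $D\Phi$ at this point tend to $0,0,1$, and
\[
\det(D\Phi-I)=\mu(-16+o(1)).
\]
Hence the third eigenvalue is $1-16\mu(1+o(1))$, and the fixed point is attracting if $\mu>0$ and $\eta$ are small. The unimodular multiples of the points in a small neighborhood of it form an open subset of $\C^2$. Along orbits starting there, $|s|$ stays near $1$, while $\xi/s$ alternates between small neighborhoods of $\frac12$ and $-\frac12$.
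\end{proof}

For $\eps\le c^2$, we may take $\mu=\eps/c$ in Theorem~\ref{thm:open}. Then $\mu\|M\|^2\le5\mu+5/(8c)$, so this failure occurs within an absolute constant factor of the rule \eqref{eq:rule}.

\section{Conclusion}\label{sec:end}

We determined how far the step size guarantee of \cite{DFR} for the regularized Poisson loss can be extended. As a rule for all measurement systems at once, it is sharp up to a factor of two. For fixed data and $\eps\to0$, the critical step size is instead of order $\eps^{1/2}$, $\eps^{1/3}$ or $1$, and the first case is the generic one.

Our results concern convergence to stationary points from every initial vector. They give no bound on the number of iterations or on the reconstruction error. For fixed data, we do not claim that the non-convergent orbits fill a set of positive measure, and the threshold for almost every initial vector may be larger. It also remains open how the constants in Theorem~\ref{thm:main} depend on the dimension and the dose for Gaussian or ptychographic measurements.

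\begin{thebibliography}{99}

\bibitem{CLS} E.~J. Cand\`es, X.~Li, M.~Soltanolkotabi: Phase retrieval via Wirtinger flow: theory and algorithms. IEEE Trans. Inf. Theory 61 (2015), 1985--2007.

\bibitem{CC} Y.~Chen, E.~J. Cand\`es: Solving random quadratic systems of equations is nearly as easy as solving linear systems. Comm. Pure Appl. Math. 70 (2017), 822--883.

\bibitem{GGM} B.~Gao, R.~Gu, S.~Ma: Convergence analysis of Wirtinger flow for Poisson phase retrieval. arXiv:2501.06402 (2025).

\bibitem{LLF} Z.~Li, K.~Lange, J.~A. Fessler: Poisson phase retrieval in very low-count regimes. IEEE Trans. Comput. Imaging 8 (2022), 838--850.

\bibitem{DFR} B.~Diederichs, F.~Filbir, P.~R\"omer: Wirtinger gradient descent methods for low-dose Poisson phase retrieval. Inverse Problems 40 (2024), 125030. Theorem numbers refer to arXiv:2403.18527.

\bibitem{Xu} R.~Xu, M.~Soltanolkotabi, J.~P. Haldar, W.~Unglaub, J.~Zusman, A.~F.~J. Levi, R.~M. Leahy: Accelerated Wirtinger flow: a fast algorithm for ptychography. arXiv:1806.05546 (2018).

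\bibitem{GDT} B.~Goujaud, A.~Dieuleveut, A.~Taylor: Counter-examples in first-order optimization: a constructive approach. arXiv:2303.10503 (2023).

\bibitem{MOCD} S.~Y. Meng, A.~Orvieto, D.~Y. Cao, C.~De~Sa: Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033 (2024).

\bibitem{MGOD} S.~Y. Meng, B.~Goujaud, A.~Orvieto, C.~De~Sa: Gradient descent on logistic regression: do large step-sizes work with data on the sphere? arXiv:2507.11228 (2025).

\bibitem{Mar} F.~R. Marotto: Snap-back repellers imply chaos in $\R^n$. J. Math. Anal. Appl. 63 (1978), 199--223.

\bibitem{AMA} P.-A. Absil, R.~Mahony, B.~Andrews: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16 (2005), 531--547.

\bibitem{DI} P.~Dupuis, H.~Ishii: On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. Stochastics Stochastics Rep. 35 (1991), 31--62.

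\bibitem{Ty} A.~Tychonoff: Ein Fixpunktsatz. Math. Ann. 111 (1935), 767--776.

\end{thebibliography}

\end{document}
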